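\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ob}{\bar\Omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Direct Convergence Proof for\\ Score Operator Newton Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the score operator Newton (SCONE) iteration of
Chandramoorthy, Sch\"afer and Marzouk converges locally in H\"older norms.
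After one step, the log-density error is exactly the difference of two Taylor
remainders, and bounding these gives convergence at a doubly exponential rate.
No inverse function theorem on function spaces or contraction argument is
needed. The target score must have one more derivative than the norm of
convergence measures. The original proof uses this hypothesis but the printed
theorem omits it, and we show that the theorem is false without it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many sampling problems the target distribution is known through its
\emph{score}, the gradient of its log-density. One can then try to build, from
scores alone, a map that carries a simple source distribution to the target.
\citet{csm} do this by a Newton method, SCONE, that solves a linear PDE at each
step and composes the resulting maps. Their main result (their Theorem~3) says
that the transported scores $p_n$ converge in $\cC^{s,\gamma}$ to the target
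score $q$ when the source score is close enough to $q$. It rests on an
existence theorem for transport maps (their Theorem~2).

Their argument applies the inverse function theorem on quotients of H\"older
spaces and then presents the iteration as a contraction. Both steps require
continuous Fr\'echet differentiability of operators that involve composition and
inversion of maps. This is asserted rather than verified, and it is delicate:
$v\mapsto g\circ(\Id+v)$ need not even be continuous into $\cC^{s,\gamma}$ when
$g$ is only of that class \citep{llave}.

This paper instead computes the error after one step in closed form. The
approach has three features:
\begin{itemize}
\item It is \emph{elementary}. Apart from the linear theory that defines a
step, it uses Taylor's formula, the product and chain rules, and a scalar
recursion. We never differentiate an operator or compare two trajectories.
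\item It is \emph{quantitative}. We obtain
$\|p_{n+1}-q\|_{s,\gamma}\le(C\|p_0-q\|_{s,\gamma})^{2^n}$, as well as
convergence of the maps in $\cC^{s+2,\gamma}$.
\item It needs \emph{no prior existence theorem}. Existence follows from
convergence.
\end{itemize}

One correction to the statement is unavoidable. Theorem~3 of \citet{csm} is
printed with $q\in\cC^{s,\gamma}$, but its proof invokes their Theorem~2, which
assumes $q\in\cC^{s+1,\gamma}$. We prove convergence under the latter hypothesis,
in every dimension and for all $s\ge0$ and $\gamma\in(0,1)$
(Theorem~\ref{thm:main}). Under the printed hypothesis the conclusion is false
(Appendix~\ref{appx:example}), although for $s\ge1$ convergence still holds in
$\cC^{s-1,\gamma}$. We also deduce the existence theorem, with no smallness
assumption (Theorem~\ref{thm:exist}).

\section{Infinite-dimensional score matching}
\label{sec:prelim}

Fix an integer $s\ge0$, an exponent $\gamma\in(0,1)$, and a bounded connected open
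set $\Omega\subset\R^d$ with smooth boundary and $0\in\Omega$. The source $\mu$ and
target $\nu$ are probability measures with positive densities $\rho^\mu,\rho^\nu$ on
$\Ob$ and scores $p=\nabla\log\rho^\mu$, $q=\nabla\log\rho^\nu$. We assume
$q\in\cC^{s+1,\gamma}(\Ob)^d$. We extend $V:=\log\rho^\nu$ to a function in
$\cC^{s+2,\gamma}(\R^d)$ and put $q=\nabla V$ everywhere.

\textbf{Score operator:} For an orientation-preserving diffeomorphism $U$, the
operator $\cG(\cdot,U)$ sends the score of a measure to the score of its
pushforward by $U$. By the change of variables formula,
\begin{equation}\label{eq:G}
\cG(\nabla\ell,U)=\nabla\big[(\ell-\log\det\nabla U)\circ U^{-1}\big].
\end{equation}
The score-matching problem is to find $T$ with $\cG(p,T)=q$.

\textbf{Linearized operator:} The operator inverted in a SCONE step is
\[
\cL(q)v=\nabla(\cA v),\qquad\text{where}\quad \cA v:=\nabla\cdot v+q\cdot v.
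\]
Thus $\cL(q)v=\nabla f$ on $\Ob$ if and only if $\cA v-f$ is constant on $\Ob$.

\begin{remark}[Connectedness]
On a disconnected domain, our results apply to each of the finitely many
components. Only the conclusion $T_\sharp\mu=\nu$ needs connectedness, because a
score does not determine the masses of the components.
\end{remark}

\section{Finding a zero of the score-residual operator}
\label{sec:construction}

\subsection{The SCONE iteration}
\label{sec:scone}

Starting from $p_0=p$ and $T_0=\Id$, the iteration is
\begin{equation}\label{eq:scone}
\begin{aligned}
v_n&=\cL(q)^{-1}(p_n-q), &\qquad U_n&=\Id+v_n,\\
p_{n+1}&=\cG(p_n,U_n), & T_{n+1}&=U_n\circ T_n.
\end{aligned}
\end{equation}
Since $\cL(q)$ has a kernel, a right inverse must be chosen. We write
$\cL(q)^{-1}\nabla f=Sf$. The \emph{solver} $S$ maps functions on $\Ob$ linearly to
vector fields on $\R^d$, with $S1=0$ and with $\cA Sf-f$ constant on $\Ob$. Our
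proof covers every solver that satisfies the bound \eqref{eq:K} below. Here are
two, with $E$ an operator of extension to $\R^d$.
\begin{itemize}
\item The \emph{gradient solver} is $Sf=E\nabla\phi$, where
$\Delta\phi+q\cdot\nabla\phi=f-f(0)$ in $\Omega$ and $\phi=0$ on $\partial\Omega$.
This is the elliptic problem in the analysis of \citet{csm}.
\item The \emph{zero-boundary solver} is
$Sf=E\big[e^{-V}B\big(e^V(f-\int f\,d\nu)\big)\big]$, where $B$ is a right inverse
of the divergence with zero boundary values. It is a solver because
$\cA v=e^{-V}\nabla\cdot(e^Vv)$. For $d=1$ it is the one in their experiments on
$[0,1]$.
\end{itemize}
If $U_n$ moves the boundary, then $p_{n+1}|_{\Ob}$ depends on values of $p_n$ just
outside $\Ob$, which \citet{csm} do not specify. Their proof writes $p_n$ as
$q+\cL(q)v_n$, and we use the same expression outside $\Ob$. With the
zero-boundary solver, no value outside $\Ob$ affects the iteration.

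\subsection{The residual after one step}
\label{sec:identity}

Suppose that $p_n=q+\nabla f_n$ on $\Ob$, and write $v=Sf_n$ and $U=\Id+v$. Then
$p_n=\nabla(V+\cA v)$. If $U$ is a diffeomorphism, \eqref{eq:G} gives
$p_{n+1}=q+\nabla f_{n+1}$, where
\begin{equation}\label{eq:key}
\boxed{\;f_{n+1}\circ U=
\underbrace{\big[\tr\nabla v-\log\det(I+\nabla v)\big]}_{Q}
-\underbrace{\big[V\circ U-V-q\cdot v\big]}_{W}.\;}
\end{equation}
The brackets are the remainders in the first-order Taylor expansions of
$-\log\det$ and of $V$. The old error $f_n$ enters only through $v$, so we never
have to compare $f_n$ with $f_n\circ U^{-1}$.

Since $\cA v-f_n$ is a constant $c_n$ on $\Ob$, we may also write \eqref{eq:key} as
\begin{equation}\label{eq:cov}
(V+f_{n+1})\circ U_n+\log\det\nabla U_n=V+f_n+c_n
\qquad\text{on }\Ob\cap U_n^{-1}(\Ob).
\end{equation}

\subsection{Related work}
\label{sec:related}

The only earlier convergence proof for \eqref{eq:scone} that we know is that of
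\citet{csm}. They already integrate the linear equation for $v_n$ to a scalar
equation for the log-density ratio. We integrate the nonlinear update too.
Composing near-identity corrections while keeping the linear operator fixed is
the KAM scheme \citep{moser61}.

The closest classical work is on the prescribed Jacobian equation.
\citet[Lemma~4]{dm} isolate the quadratic remainder of the determinant and require
smallness only in a weaker H\"older norm; see also \citet[Theorem~10.9]{cdk}. We
borrow both ideas. Their iteration is an additive fixed-point scheme with a
uniform target, so it has no term $W$. Theorem~\ref{thm:exist} is a form of their
existence theorem. To derive it we use their device of splitting off a smooth
part, and a path of densities as in \citet{moser65}. We invoke none of these
nonlinear results.

Damped Newton methods for the Monge--Amp\`ere equation are analyzed by \citet{lr}
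and \citet{sak}. More recently, \citet{newtonmatching} use log-density ratios
modulo constants to study the quadratic convergence of a different Newton
iteration, and \citet{liu} models such ratios through the Stein operator $\cA$
applied to a displacement field.

\section{Convergence proof}
\label{sec:proof}

We first fix the norms and recall the linear theory.

\begin{definition}[H\"older norms]
For a function $u$ on $\Ob$ or on $\R^d$, let
\[
|u|_k=\|u\|_{k,\gamma}:=\max_{|\alpha|\le k}\Big(\sup|D^\alpha u|
+\sup_{x\ne y}\frac{|D^\alpha u(x)-D^\alpha u(y)|}{|x-y|^\gamma}\Big).
\]
For vectors and matrices, take the maximum over the entries. Norms of $f_n$ and
$p_n-q$ are taken on $\Ob$. Norms of $V$, $Q$, $W$ and of displacements are taken
on $\R^d$.
\end{definition}

This is equivalent to the usual norm of $\cC^{k,\gamma}$, and
$|gh|_k\le C|g|_k|h|_k$. If $U=\Id+v$ and $0\le k\le s+2$, then
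\begin{equation}\label{eq:comp}
|g\circ U|_k\le C|g|_k,
\end{equation}
where $C$ depends on $v$ only through an upper bound for $|v|_{s+2}$. If $v$ is
also $\frac12$-Lipschitz, then $U$ is a diffeomorphism of $\R^d$ with
$2$-Lipschitz inverse, and with the same dependence
\begin{equation}\label{eq:inv}
|(\nabla U)^{-1}|_{s+1}\le C,\qquad |g\circ U^{-1}|_k\le C|g|_k.
\end{equation}
These standard bounds are immediate at order zero. Higher orders follow by
induction from $\nabla(g\circ U)=(\nabla g\circ U)\nabla U$,
$\partial(M^{-1})=-M^{-1}(\partial M)M^{-1}$ and
$\nabla(g\circ U^{-1})=(\nabla g\,(\nabla U)^{-1})\circ U^{-1}$.

\begin{theorem}[Classical linear theory]\label{thm:linear}
Let $\Omega$ and $q$ be as in Section~\ref{sec:prelim}.
\begin{enumerate}
\item[(a)] \citep[Theorems~6.14 and~6.19]{gt} For $0\le k\le s+1$ and
$g\in\cC^{k,\gamma}(\Ob)$, the problem $\Delta\phi+q\cdot\nabla\phi=g$,
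$\phi|_{\partial\Omega}=0$, has a unique solution in $\cC^{k+2,\gamma}(\Ob)$, and
$|\phi|_{k+2}\le C|g|_k$.
\item[(b)] \citep[Chapter~16]{cdk} There is a linear extension operator $E$ that is
bounded from $\cC^{k,\gamma}(\Ob)$ to $\cC^{k,\gamma}(\R^d)$ for every $k\ge0$.
\item[(c)] (\citealp[Theorem~9.2]{cdk}; stated in this form in
\citealp[Theorem~8]{bc}) There is a linear operator $B$ such that, for every
$k\ge0$ and $g\in\cC^{k,\gamma}(\Ob)$ with $\int_\Omega g=0$, we have
$\nabla\cdot Bg=g$, $Bg|_{\partial\Omega}=0$ and $|Bg|_{k+1}\le C_k|g|_k$.
\end{enumerate}
\end{theorem}

Hence the gradient solver, by (a) and (b), and the zero-boundary solver, by (b)
and (c), satisfy
\begin{equation}\label{eq:K}
|Sf|_{k+1}\le K|f|_k\qquad(k=s,\ s+1)
\end{equation}
for some $K$.

\begin{theorem}[Convergence of SCONE]\label{thm:main}
Let $S$ be a solver satisfying \eqref{eq:K}, and let
$\Lambda\ge\max\{1,K,|V|_{s+2}\}$. There are $\theta,C>0$, depending only on
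$\Omega,s,\gamma,\Lambda$ and with $C\theta\le\frac12$, such that the following hold
whenever
\[
p=q+\nabla f_0,\qquad |f_0|_{s+1}\le\Lambda,\qquad \beta:=|f_0|_s\le\theta.
\]
\begin{enumerate}
\item[(i)] The iteration \eqref{eq:scone} is defined for all $n$, and
$\|p_{n+1}-q\|_{s,\gamma}\le(C\beta)^{2^n}$.
\item[(ii)] The maps $T_n$ converge in $\cC^{s+2,\gamma}$ to a diffeomorphism $T$
with $|T-\Id|_{s+2}\le C|f_0|_{s+1}$. The equation $\cG(p,T)=q$ holds at $T(x)$
for every $x\in\Omega$ with $\dist(x,\partial\Omega)>C\beta$.
\item[(iii)] For the zero-boundary solver, $T(\Ob)=\Ob$, $\cG(p,T)=q$ on all of
$\Ob$, and $T_\sharp\mu=\nu$.
\end{enumerate}
In particular, these conclusions hold for every score $p$ in a
$\cC^{s,\gamma}$-neighborhood of $q$.
\end{theorem}

\begin{proof}
The last sentence follows by normalizing $f_0(0)=0$, which gives
$|f_0|_{s+1}\le C|p-q|_s$. Constants below do not depend on $n$ or $\theta$.

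(i) Suppose that $|f_n|_{s+1}\le\Lambda$ and $|f_n|_s\le\theta$. By \eqref{eq:K},
$v=Sf_n$ has $|v|_{s+2}\le\Lambda^2$ and, for small $\theta$, is $\frac12$-Lipschitz.
So \eqref{eq:comp} and \eqref{eq:inv} apply to $U^t:=\Id+tv$, uniformly in
$t\in[0,1]$. Taylor's formula gives
\begin{align*}
Q&=\int_0^1t\,\tr\big[(\nabla U^t)^{-1}(\nabla v)^2\big]\,dt,\\
W&=\int_0^1(1-t)\,v^\top(\nabla q\circ U^t)\,v\,dt
  =\int_0^1(q\circ U^t-q)\cdot v\,dt.
\end{align*}
We estimate the integrands. At order $s$, the first form of $W$ gives
\[
|Q|_s+|W|_s\le C|v|_{s+1}^2 .
\]
At order $s+1$, we use the second form of $W$, together with the bound
$|(\nabla v)^2|_{s+1}\le C|v|_{s+1}|v|_{s+2}$ from the product rule, to get
\[
|Q|_{s+1}+|W|_{s+1}\le C|v|_{s+1}.
\]
Now $f_{n+1}=(Q-W)\circ U^{-1}$ by \eqref{eq:key}, and $|v|_{s+1}\le K|f_n|_s$.
Therefore, for some $C_0$,
\begin{equation}\label{eq:rec}
|f_{n+1}|_s\le C_0|f_n|_s^2,\qquad |f_{n+1}|_{s+1}\le C_0|f_n|_s.
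\end{equation}
Take $\theta\le1/(2C_0)$. Then $f_{n+1}$ satisfies the two bounds assumed of $f_n$,
and by induction
\begin{equation}\label{eq:rate}
|p_{n+1}-q|_s\le|f_{n+1}|_{s+1}\le C_0|f_n|_s\le(C_0\beta)^{2^n}.
\end{equation}
This proves the convergence of the scores.

(ii) By \eqref{eq:K} and \eqref{eq:rate}, $\sum_{n\ge1}|v_n|_{s+2}\le C\beta$. Put
$\Psi_0=\Id$ and $\Psi_n=U_n\circ\Psi_{n-1}$. As long as $|\Psi_{n-1}-\Id|_{s+2}\le1$,
\eqref{eq:comp} gives
\[
|\Psi_n-\Psi_{n-1}|_{s+2}=|v_n\circ\Psi_{n-1}|_{s+2}\le C|v_n|_{s+2}.
\]
For small $\theta$ this holds for all $n$, by induction. Hence $\Psi_n\to\Psi$ with
$|\Psi-\Id|_{s+2}\le C\beta$, and we may assume that $\Psi-\Id$ is
$\frac12$-Lipschitz. By \eqref{eq:comp}, $T_{n+1}=\Psi_n\circ U_0$ converges to the
diffeomorphism $T=\Psi\circ U_0$, and $T-\Id=v_0+(\Psi-\Id)\circ U_0$ has the stated
bound.

Let $X$ be the set of $x$ with $T_n(x)\in\Ob$ for all $n$. Summing \eqref{eq:cov}
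along orbits shows that $(V+f_n)\circ T_n+\log\det\nabla T_n-\log\rho^\mu$ is constant
on $X$. Letting $n\to\infty$,
\begin{equation}\label{eq:limit}
V\circ T+\log\det\nabla T=\log\rho^\mu+c\qquad\text{on }X
\end{equation}
for some constant $c$. By \eqref{eq:G}, $\cG(p,T)=q$ on the image of the interior
of $X$. No point moves farther than $\sum_{n\ge0}\sup|v_n|\le C\beta$, which proves
(ii).

(iii) Each of $U_n$ and $\Psi$ now has a $\frac12$-Lipschitz displacement that
vanishes on $\partial\Omega$, so it moves $x$ by at most
$\frac12\dist(x,\partial\Omega)$. Being a bijection, it preserves $\Omega$,
$\partial\Omega$ and the exterior. Hence $X=\Ob=T(\Ob)$, and \eqref{eq:limit} reads
$(\rho^\nu\circ T)\det\nabla T=e^c\rho^\mu$ on $\Ob$. Integrating gives $c=0$, that
is, $T_\sharp\mu=\nu$.
\end{proof}

\begin{remark}[Regularity of the target]
If $s\ge1$ and $q$ is only in $\cC^{s,\gamma}$, the theorem applies with $s-1$ in
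place of $s$. If $q\in\cC^{s+2,\gamma}$, the first form of $W$ works at order $s+1$
too, and \eqref{eq:rec} can be replaced by the single inequality
$|f_{n+1}|_{s+1}\le C|f_n|_{s+1}^2$.
\end{remark}

Theorem~2 of \citet{csm} is stated for every $\epsilon>0$, though its proof is
local. We recover it for every $\epsilon$, restoring the H\"older exponent that its
statement suppresses and its proof uses.

\begin{theorem}[Score-matching]\label{thm:exist}
Let $q\in\cC^{s+1,\gamma}(\Ob)^d$ be the target score. For each $\epsilon>0$ there is
$\delta>0$ with the following property. If the source score satisfies
$|p-q|_s\le\epsilon$, then some diffeomorphism $T$ of $\Ob$ has $T_\sharp\mu=\nu$,
$\cG(p,T)=q$ and $|T-\Id|_{s+2}\le\delta$. For small $\epsilon$ one can take
$\delta=C\epsilon$.
\end{theorem}

\begin{proof}
For small $\epsilon$ this is Theorem~\ref{thm:main}. In general we apply that
theorem finitely often with the zero-boundary solver, whose constant $K$ depends
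on the target only through a bound for $|V|_{s+2}$. Write $m[\ell]$ for the
probability measure on $\Ob$ with density proportional to $e^\ell$. Constants may
now depend on $\epsilon$ and $q$, but not on $p$.

Write $p-q=\nabla f$ with $|f|_{s+1}\le C$. Let $g$ be the mollification of $Ef$ at
scale $r\le1$, and let $h=f-g$. Then
\[
|h|_{s+1}\le C,\qquad |h|_s\le Cr,\qquad |g|_{s+2}\le C/r,
\]
with $C$ independent of $r$. Fix $r$ so small that Theorem~\ref{thm:main} applies
to $f_0=h$. Its limit map $\Phi$ pushes $m[V+h]$ to $m[V]$. It therefore pushes
$\mu=m[V+h+g]$ to $m[V+\tilde g]$, where $\tilde g=g\circ\Phi^{-1}$. Applying
\eqref{eq:inv} to the two factors of $\Phi=\Psi\circ U_0$ gives
$|\tilde g|_{s+2}\le C$.

The functions $V_j=V+(j/N)\tilde g$, $0\le j\le N$, satisfy $|V_j|_{s+2}\le C$ and
$|V_{j+1}-V_j|_{s+1}\le C/N$. For a large $N$ independent of $p$,
Theorem~\ref{thm:main} gives maps pushing $m[V_{j+1}]$ to $m[V_j]$. The composition
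of $\Phi$ with these $N$ maps pushes $\mu$ to $\nu$, and \eqref{eq:comp} bounds its
distance from the identity.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The convergence of SCONE reduces to the identity \eqref{eq:key} and the recursion
\eqref{eq:rec}. We close with two comments on the linear step.

\textbf{Choice of solutions:} The proof does not use linearity of $S$. The fields
$v_n$ may be any solutions of the Newton equation that obey \eqref{eq:K} with a
common $K$. Some bound is necessary, since the kernel of $\cL(q)$ contains
arbitrarily large fields.

\textbf{Boundary conditions:} The scores converge on all of $\Ob$ for every solver
satisfying \eqref{eq:K}. Transporting $\mu$ to $\nu$ exactly requires in addition
that $T(\Ob)=\Ob$. The zero-boundary solver ensures this, whereas the gradient
solver may move the boundary.

\appendix
\section{SCONE counterexample}
\label{appx:example}

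Here we show that $q\in\cC^{s,\gamma}$ does not suffice for convergence in
$\cC^{s,\gamma}$. The proofs above do not depend on this appendix.

Let $\Omega=(-1,1)$ and $s\ge1$. Choose $q\in\cC^{s,\gamma}(\Ob)$ that is $\cC^{s+1}$ on
no interval, with $q(0)=0$ and $|q'|\le1/20$. For example, integrate a nowhere
differentiable $\gamma$-H\"older function $s$ times from $0$ and multiply by a small
constant.

\begin{proposition}
For either solver of Section~\ref{sec:scone} and every $p\ne q$ sufficiently close
to $q$ in $\cC^{s,\gamma}(\Ob)$, no two consecutive iterates $p_n,p_{n+1}$ both belong
to $\cC^s(\Ob)$. In particular, $\|p_n-q\|_{s,\gamma}=\infty$ for infinitely many $n$.
\end{proposition}

\begin{proof}
By the proof of Theorem~\ref{thm:main} with $s-1$ in place of $s$, all iterates are
defined, $v_n\in\cC^{s+1,\gamma}$, and $\sup|v_n|$ and $\sup|v_n'|$ are at most
$\frac12$. Fix $n$ and write $v=v_n$, $U=U_n$. The set $J=\Ob\cap U^{-1}(\Ob)$ is a
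closed interval containing a neighborhood of $0$.

If $v=0$ on $J$, then $J=\Ob$, because an endpoint of $J$ inside $\Omega$ would be
both fixed by $U$ and mapped to $\partial\Omega$. Then $p_n-q=\cL(q)v=0$. We use this
observation twice.

\emph{If $p_n,p_{n+1}\in\cC^s$, then $p_n=q$.} In this case $V$, $f_n$, $f_{n+1}$ and
$U$ are $\cC^{s+1}$. By \eqref{eq:cov}, $v'$ is $\cC^{s+1}$ on $J$, and hence so is
$qv=f_n+c_n-v'$. If $v$ were nonzero somewhere in $J$, then $q$ would be $\cC^{s+1}$
on an interval. So $v=0$ on $J$.

\emph{If $p_{n+1}=q$, then $p_n=q$.} In this case $Q-W$ is constant on $J$, by
\eqref{eq:key}. Each of $v$ and $v'$ has a zero in $J$. For the zero-boundary
solver, this follows from $J=\Ob$ and Rolle's theorem. For the gradient solver,
Rolle's theorem gives a zero of $v=\phi'$ in $\Omega$, which necessarily lies in $J$,
and $v'(0)=-q(0)v(0)=0$.

Put $a=\max_J|v'|$. On $J$ we have $|v|\le2a$, so $|W|\le v^2/40\le a^2/10$, and the
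oscillation of $W$ is at most $a^2/5$. On the other hand,
\[
Q=\int_0^1\frac{t\,(v')^2}{1+tv'}\,dt\ \ge\ \frac{(v')^2}{3},
\]
and $Q$ vanishes where $v'$ does. So the oscillation of $Q$ on $J$ is at least
$a^2/3$. The two oscillations are equal, hence $a=0$ and $v=0$ on $J$.

Since $p_0\ne q$, the second claim shows that $p_n\ne q$ for every $n$. The first
claim then proves the proposition.
\end{proof}

For $s=0$ the failure occurs at the first step. Let $q\in\cC^{0,\gamma}$ be nowhere
differentiable, and let $p\ne q$ be in $\cC^{0,\gamma}$. If $v_0$ were $\cC^2$, then
$qv_0=f_0+c_0-v_0'$ would be $\cC^1$, forcing $v_0=0$ and $p=q$ on $\Ob$. So $\Id+v_0$
is not a $\cC^2$ diffeomorphism, as the definition of $\cG$ in \citet{csm} requires.

\end{document}
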